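\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\phi}{\varphi}

\title{Stochastic domination of finite rank determinantal projection processes by row expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the comparison of determinantal processes whose kernels are
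finite rank orthogonal projections $K_1\le K_2$. The second process
stochastically dominates the first. Lyons (2003) proved this on countable sets,
and Tripathi (2019) carried his argument over to general measure spaces. We give
a shorter proof of the general statement. We pass to the complement of the
increasing event, expand a determinant along its last row, and observe that the
cross terms are nonpositive. The integration identity and the Cauchy--Schwarz
argument on which those two proofs are built are not needed, and orthogonality
serves only to normalize the densities.

For completeness, we also give a short account of the application to directed
last passage percolation: with i.i.d.\ exponential or geometric weights, $G(m,n)$
stochastically dominates $G(m-1,n+1)$ for $2\le m\le n$.
\end{abstract}

\section{Point processes}

The first two sections fix the terminology. Section~\ref{sec:main} contains the
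main theorem, a comparison with the earlier proofs, and the new proof.
Sections~\ref{sec:tilt} and~\ref{sec:app} treat the application and play no part
in that proof.

Let $(E,\cF,\mu)$ be a measure space. All our processes have finitely many
points, so we take the configuration space $\cM(E)$ to consist of the finite sums
$\delta_{x_1}+\dots+\delta_{x_n}$, $n\ge0$. It carries the $\sigma$-algebra
generated by the maps $\theta\mapsto\theta(A)$, $A\in\cF$, and the usual order on
measures. A \emph{point process} is a random element of $\cM(E)$.

\begin{definition}[Stochastic domination]
A subset $\cE$ of a partially ordered measurable space is \emph{increasing} if
$\theta\in\cE$ and $\theta\le\theta'$ imply $\theta'\in\cE$. For random elements
of this space we write $\cX_1\prec\cX_2$ if
$\P\{\cX_1\in\cE\}\le\P\{\cX_2\in\cE\}$ for all measurable increasing $\cE$. We
use the same symbol for their laws.
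\end{definition}

Nothing is lost by using only finite configurations, since a measurable increasing
set of locally finite configurations meets $\cM(E)$ in a measurable increasing set.

\section{Determinantal processes}

We recall the process attached to a finite rank projection; see
\cite[Chapter~4]{HKPV} for background. Let $\phi_1,\dots,\phi_n$ be orthonormal in
the complex space $L^2(E,\mu)$. The orthogonal projection onto their span has
kernel $K(s,t)=\sum_{i\le n}\phi_i(s)\overline{\phi_i(t)}$. Put
\[
D_n(x)=\det\big(\phi_i(x_j)\big)_{i,j\le n},\qquad x\in E^n .
\]
The $n!$ products that make up this determinant are orthonormal in $L^2(E^n)$, so
$\|D_n\|^2=n!$. Also $|D_n(x)|^2=\det(K(x_i,x_j))_{i,j\le n}$, which depends only on
the span of the $\phi_i$.

\begin{definition}[Projection process]
The \emph{determinantal process with kernel $K$} is
$\delta_{X_1}+\dots+\delta_{X_n}$, where $X=(X_1,\dots,X_n)$ has density
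$|D_n|^2/n!$.
\end{definition}

Densities, integrals and norms on $E^n$ always refer to $\mu^{\otimes n}$. The
space $E^0$ is a point of mass one, and $D_0=1$. Finitely many square integrable
functions vanish off a common $\sigma$-finite set. We may therefore take $\mu$ to
be $\sigma$-finite and use Fubini's theorem.

\section{Stochastic domination}\label{sec:main}

In this section we state the main theorem, describe how it was proved before, and
then prove it.

\subsection{Nested projections of finite rank}

\begin{theorem}\label{thm:main}
Let $(E,\cF,\mu)$ be a measure space, and let $K_1$ and $K_2$ be the kernels of the
orthogonal projections onto finite dimensional subspaces $H_1\subseteq H_2$ of
$L^2(E,\mu)$. Then the corresponding determinantal processes satisfy
$\cX_1\prec\cX_2$.
\end{theorem}

For countable $E$ this is a result of Lyons \cite[Theorems~6.2 and~7.1]{Lyons}.
Borcea, Br\"and\'en and Liggett \cite{BBL} treated arbitrary ordered pairs of
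positive contractions in the discrete setting. Goldman \cite{Goldman} and Lyons
\cite{LyonsICM} obtained continuous versions by reduction to the discrete case,
and Kassel and L\'evy \cite{KL} gave a version for random subspaces. The closest
work to ours is the thesis of Tripathi \cite[Chapter~3]{Tripathi}, which rewrites
Lyons' exterior algebra argument with determinants so that it applies on any
measure space.

The proofs in \cite{Lyons} and \cite{Tripathi} compare the probabilities $p_1,p_2$
of an increasing event by means of three ingredients. In the form given in
\cite[Section~3.3]{Tripathi}, these are:
\begin{enumerate}
\item[(a)] an identity, resting on orthogonality, that recovers $D_n$ by
integrating $D_{n+1}$ against $\overline{\phi_{n+1}}$;
\item[(b)] a symmetrization that turns (a) into a formula for $p_1$ as an inner
product on $E^{n+1}$, to which the Cauchy--Schwarz inequality is applied;
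\item[(c)] a norm bound for one of the two factors, which leads to
$p_1\le\sqrt{p_1p_2}$.
\end{enumerate}

Our observation is that (a) and (b) can be dropped if one estimates the
\emph{complement} of the event. A configuration in the complement stays there when
a point is deleted. So on the complement, $D_{n+1}$ is built from minors $D_n$
that are themselves evaluated on the complement, and the two probabilities can be
compared directly. All that remains is the sign computation \eqref{eq:cross} below.
That computation is not new. It is the usual proof that exterior multiplication by
a unit vector is a contraction (a case of Whitney's inequality, quoted in
\cite[(4.2)]{Lyons}), and it is also how (c) is obtained in \cite{Tripathi}. We
carry it out in full.

\subsection{Proof in the general finite rank case}

Let $\phi_1,\dots,\phi_{n+1}$ be orthonormal, where $n\ge0$. Let $X\in E^n$ and
$Y\in E^{n+1}$ have densities $|D_n|^2/n!$ and $|D_{n+1}|^2/(n+1)!$. A set of tuples
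is \emph{symmetric} if it is invariant under permutations of the coordinates. As in
\cite{Tripathi}, for $\cA\subseteq E^n$ and $\cB\subseteq E^{n+1}$ the notation
$\cA\le\cB$ means $\cA\times E\subseteq\cB$.

\begin{theorem}\label{thm:tuples}
If $\cA\subseteq E^n$ and $\cB\subseteq E^{n+1}$ are measurable and symmetric, and
$\cA\le\cB$, then $\P\{X\in\cA\}\le\P\{Y\in\cB\}$.
\end{theorem}

\begin{proof}
Put $\phi=\phi_{n+1}$ and $F=\mathbf 1_{\cA^c}D_n$. Since $\cA$ is symmetric, $F$ is
antisymmetric. For $y=(y_0,\dots,y_n)$, let $\hat y_k$ be $y$ with $y_k$ deleted,
and set
\[
g_k(y)=(-1)^{n+k}\,\phi(y_k)\,F(\hat y_k),\qquad 0\le k\le n .
\]
If $y\notin\cB$, then no $\hat y_k$ lies in $\cA$. Expansion along the last row
therefore gives
\begin{equation}\label{eq:row}
D_{n+1}=g_0+\dots+g_n\qquad\text{on }\cB^c .
\end{equation}

For $j<k$, let $z$ be $y$ with both $y_j$ and $y_k$ deleted. By antisymmetry,
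$F(\hat y_k)=(-1)^jF(y_j,z)$ and $F(\hat y_j)=(-1)^{k-1}F(y_k,z)$. The function
$g_j\overline{g_k}$ is integrable, and integrating first in $y_j$ and $y_k$ gives
\begin{equation}\label{eq:cross}
\langle g_j,g_k\rangle
=-\int_{E^{n-1}}\Big|\int_E F(t,z)\,\overline{\phi(t)}\,d\mu(t)\Big|^2
d\mu^{\otimes(n-1)}(z)\le0 .
\end{equation}

Finally, $\|g_k\|^2=\|F\|^2=n!\,\P\{X\notin\cA\}$ for each $k$. By \eqref{eq:row}
and \eqref{eq:cross},
\[
(n+1)!\,\P\{Y\notin\cB\}
\le\Big\|\sum_{k=0}^n g_k\Big\|^2
\le\sum_{k=0}^n\|g_k\|^2
=(n+1)!\,\P\{X\notin\cA\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By transitivity we may assume that $\dim H_1=n$ and $\dim H_2=n+1$. Extend an
orthonormal basis $\phi_1,\dots,\phi_n$ of $H_1$ to one of $H_2$. Given a measurable
increasing $\cE\subseteq\cM(E)$, let $\cA$ and $\cB$ be the sets of $n$-tuples and
$(n+1)$-tuples $x$ with $\sum_i\delta_{x_i}\in\cE$. They are measurable and
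symmetric, and $\cA\le\cB$. Theorem~\ref{thm:tuples} gives
$\P\{\cX_1\in\cE\}\le\P\{\cX_2\in\cE\}$.
\end{proof}

\begin{remark}
Orthogonality was used only to know that the two densities have total mass one.
For arbitrary $\phi_1,\dots,\phi_{n+1}\in L^2(E,\mu)$, and $\cA,\cB$ as in
Theorem~\ref{thm:tuples}, the same lines prove
\[
\frac1{(n+1)!}\int_{\cB^c}|D_{n+1}|^2
\le\|\phi_{n+1}\|^2\,\frac1{n!}\int_{\cA^c}|D_n|^2 .
\]
When $\cA$ and $\cB$ are empty, this is the inductive step of Hadamard's inequality
for Gram determinants. Thus Lyons' theorem can be read as Hadamard's inequality
restricted to a decreasing event.
\end{remark}

\section{Stochastic domination under an increasing tilt}\label{sec:tilt}

The application to geometric weights needs a second comparison, in which the
number of points is fixed and the reference measure changes. Let $S\subseteq\R$ be
a Borel set, and order $S^{\wedge n}=\{x\in S^n:x_1<\dots<x_n\}$ coordinatewise. For
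a $\sigma$-finite Borel measure $\mu$ on $S$, let $P_{n,\mu}$ be the probability
measure on $S^{\wedge n}$ proportional to
$\prod_{i<j}(x_j-x_i)^2\,d\mu^{\otimes n}(x)$. It is defined when the normalizing
constant is positive and finite.

\begin{theorem}\label{thm:tilt}
Suppose that $P=P_{n,\mu}$ is defined, and that $h\ge0$ is an increasing Borel
function on $S^{\wedge n}$ with $\int h\,dP=1$. Then $P\prec hP$.
\end{theorem}

This is stated in \cite[Section~4.1]{Tripathi} for measures of exponential or
geometric type. It is an instance of the FKG inequality \cite{FKG,KR}. The proof
below is the classical conditioning argument for positive association (see
\cite{EPW,KR}), and we claim no novelty for it.

\begin{proof}
We show that $\int fh\,dP\ge\int f\,dP\int h\,dP$ for all bounded increasing Borel
$f,h\ge0$. The theorem follows by taking $f$ to be an indicator and truncating $h$.
We use induction on $n$, for all $S$ and $\mu$ at once. For $n=1$, integrate
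$(f(s)-f(t))(h(s)-h(t))\ge0$ against $P\otimes P$.

Let $n\ge2$. Given $x_1=t$, the other coordinates have law $Q_t=P_{n-1,\mu_t}$, where
$d\mu_t(x)=(x-t)^2d\mu(x)$ on $S\cap(t,\infty)$. We consider only those $t$ for which
$Q_t$ is defined; they carry the law of $x_1$. Put $f^*(t)=\int f(t,\cdot)\,dQ_t$.
For $s<t$, the density $dQ_t/dQ_s$ is proportional to
$\prod_{i\ge2}\big((x_i-t)_+/(x_i-s)\big)^2$, which is bounded and increasing. By
the induction hypothesis,
\[
f^*(s)\le\int f(s,\cdot)\,dQ_t\le f^*(t).
\]
Hence $f^*$ is increasing, and so is $h^*$. The induction hypothesis and the case
$n=1$ now give
\[
\int fh\,dP\ge\E\big[f^*(x_1)h^*(x_1)\big]\ge\E f^*(x_1)\,\E h^*(x_1)
=\int f\,dP\int h\,dP.\qedhere
\]
\end{proof}

\section{An application to last passage percolation}\label{sec:app}

We combine the two comparisons along the lines of \cite[Chapter~5]{Tripathi}. Place
i.i.d.\ weights on the sites of $\{1,2,\dots\}^2$, and let $G(m,n)$ be the largest
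total weight of an up-right path from $(1,1)$ to $(m,n)$. The weights are either
exponential with mean one, or geometric with mass $(1-q)q^k$ at $k=0,1,\dots$, where
$0<q<1$. The link with the Wishart and Meixner ensembles is the following.

\begin{proposition}[Johansson \cite{Johansson}]\label{prop:J}
Let $1\le m\le n$ and $a=n-m$. For exponential weights, $G(m,n)$ has the law of the
largest point under $P_{m,\nu_a}$, where $d\nu_a=x^ae^{-x}dx$ on $(0,\infty)$. For
geometric weights, $G(m,n)+m-1$ has the law of the largest point under $P_{m,\nu_a}$,
where $\nu_a\{x\}=\binom{x+a}{x}q^x$ on $\{0,1,\dots\}$.
\end{proposition}

\begin{corollary}
For exponential or geometric weights and $2\le m\le n$, we have
$G(m-1,n+1)\prec G(m,n)$.
\end{corollary}

The exponential comparison, and its derivation from Lyons' theorem, come from Basu
and Ganguly \cite{BG}. The geometric comparison is treated for $m=n$ in
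\cite[Section~5.2]{Tripathi}.

\begin{proof}
By the Vandermonde formula, the configurations with laws $P_{m-1,x^2\nu_a}$ and
$P_{m,\nu_a}$ are the projection processes of the subspaces
\[
\operatorname{span}\{x,\dots,x^{m-1}\}\subseteq
\operatorname{span}\{1,x,\dots,x^{m-1}\}
\]
of $L^2(\nu_a)$. Having a point in $(t,\infty)$ is an increasing event. So
Theorem~\ref{thm:main} shows that their largest points $L'$ and $L$ satisfy
$L'\prec L$. For exponential weights $x^2\nu_a=\nu_{a+2}$, and
Proposition~\ref{prop:J} finishes the proof.

For geometric weights, move every point of $P_{m-1,\nu_{a+2}}$ one step to the
right. The new law is $P_{m-1,\nu}$ with $\nu=x(x+a+1)\nu_a$, and its largest point
is distributed as $G(m-1,n+1)+m-1$. Tilting this law by the increasing function
$\prod_i x_i/(x_i+a+1)$ and normalizing gives $P_{m-1,x^2\nu_a}$. By
Theorem~\ref{thm:tilt},
\[
G(m-1,n+1)+m-1\prec L'\prec L\overset{d}{=}G(m,n)+m-1.\qedhere
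\]
\end{proof}

\end{document}
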